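\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mL}{\boldsymbol{L}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\cU}{\mathcal{U}}

\title{Hardness of Weighted Laplacian Systems Modulo Odd Primes
on Every Graph of Large Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

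\begin{abstract}
We ask how large a linear system can be encoded in a graph Laplacian over $\Z_p$ when the graph is fixed in advance and only its edge weights, zero included, may be chosen.

For odd $p$, we show that every $n$-vertex graph of treewidth $k$ encodes every system with at most $k/\polylog k$ rows, columns and non-zeros. The reduction takes $O(n)$ operations, given a table that depends only on the graph. Hence, for $\beta>1/2$, a solver with exponent below $2\beta$ on any infinite family of graphs of treewidth at least $n^\beta$ would give a non-uniform, truly subquadratic solver for general sparse systems of infinitely many sizes.

The main ingredient is a near-linear substitute for the excluded grid theorem. Fix a planar crossover gadget of maximum degree three. Every graph of treewidth $k$ contains a subdivision of every subcubic graph on $k/\polylog k$ vertices, provided that paths may cross inside copies of the gadget. For connected gadgets this is optimal up to the polylogarithmic factor.
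\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Fast solvers for sparse linear systems exploit either the values of the coefficients or the graph formed by the non-zeros. Over $\mathbb{R}$, Laplacians with positive weights can be solved to high accuracy in nearly linear time on every graph \cite{ST04}. Over any field, nested dissection solves non-singular systems quickly when the graph has small separators \cite{LRT79,AY10}. Without such structure, the best known exponent for a system with $N$ non-zeros over a finite field is $2$ \cite{Wie86}.

Chen, Gao, Huang, Peng and Wang \cite{CGH21} showed that being a Laplacian does not help over $\Z_p$: general systems reduce to Laplacian systems of about the same size. Their reductions build a new graph for every input. In applications the graph is usually given, as a mesh or a physical network, and their results do not say whether that graph is hard. This suggests a question about individual graphs.
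\begin{quote}
\emph{Given a graph $G$, how large a linear system can be encoded by choosing only the weights of its edges?}
\end{quote}

A small separator limits the interaction between the two sides of a network, so the natural target is the treewidth $k$ of $G$. Graph minors do not reach it. A planar graph has no expander as a minor, and a graph of treewidth $k$ need not have a grid minor of side $\sqrt{k}$. We nevertheless reach the target up to polylogarithmic factors. We prove the following, where a weight of zero deletes an edge.
\begin{itemize}
\item For odd $p$, every graph of treewidth $k$ encodes every system over $\Z_p$ of size $k/\polylog k$ (Theorem~\ref{thm:main}).
\item Assume that sparse systems over $\Z_p$ need essentially quadratic time at all large sizes, even with advice. Then Laplacian systems need time $n^{2\beta-o(1)}$ on every infinite family of graphs of treewidth at least $n^\beta$, for $\beta>1/2$ and odd $p$ (Corollary~\ref{cor:lower}).
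\item Every graph of treewidth $k$ contains every subcubic graph on $k/\polylog k$ vertices, up to subdivisions and planar crossover gadgets (Theorem~\ref{thm:crossed}).
\end{itemize}
The last statement is purely combinatorial, and most of the paper is devoted to it.

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelims} collects notation and the results that we quote. Section~\ref{sec:results} states our theorems. Section~\ref{sec:networks} builds a planar crossover from resistors over $\Z_p$. Section~\ref{sec:crossed} proves the combinatorial theorem, and Section~\ref{sec:hardness} derives the hardness results.

\section{Related Works}
\label{sec:related}

\paragraph{Solving Sparse Systems Over Finite Fields.}
Wiedemann's algorithm \cite{Wie86} takes $\widetilde O(n\cdot\nnz)$ operations; see \cite{CK22} for later work on block methods. Alon and Yuster \cite{AY10} obtain the exponent $\omega\beta$ for non-singular systems on sparse hereditary classes with efficiently computable separators of size $O(n^\beta)$, $\beta\ge 1/2$. Here $\omega$ is the exponent of matrix multiplication, which recent preprints bound by $9/4$ \cite{Ope26,ABZ26}. Our conditional lower bound has exponent $2\beta$, so the two agree if $\omega=2$.

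\paragraph{Hardness of Structured Systems.}
Kyng and Zhang \cite{KZ17} proved that several mild generalizations of real Laplacians are as hard as general systems. The closest work to ours is \cite{CGH21}, which proves this for Laplacians over $\Z_p$, even with unit weights and degree $O(\log p)$. It also asks whether some class of non-separable systems over a finite field has a subquadratic solver. Corollary~\ref{cor:lower} gives a conditional negative answer for weighted Laplacians on subgraph-closed classes without strongly sublinear separators.

\paragraph{Hardness on Every Graph of Large Treewidth.}
Three methods are commonly used to place a hard instance on a given $n$-vertex graph of treewidth $k$.
The first draws the instance in a grid minor, as in \cite{CSH08}. The best known grid has side $k^{1/9}/\polylog k$ \cite{CT21}, and no bound above $O(\sqrt{k/\log k})$ is possible \cite{RST94}.
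The second finds the instance itself as a minor. This works well in expanders \cite{CN19}, but fails in planar graphs.
The third embeds the instance with congestion. Marx \cite{Mar10} does this for constraint satisfaction and absorbs the congestion by enlarging the domain. The method of Chekuri and Chuzhoy \cite{CC15} embeds an expander on $k/\polylog k$ vertices with constant congestion. A Laplacian, however, has one unknown per vertex, and two wires that share a vertex are shorted together. Theorem~\ref{thm:crossed} keeps the near-linear size and confines all overlaps to copies of a fixed planar gadget.

\paragraph{Routing and Connectivity.}
Our proof borrows several ideas. Contracting well-linked clusters of small boundary comes from Andrews \cite{And10} and Chuzhoy \cite{Chu12}. Rao and Zhou \cite{RZ10} split the edges of a highly edge-connected graph at random and spend one part on each round of the cut-matching game. Section~\ref{sec:colours} is a vertex version of their argument, based on \cite{CGG17}. Adding a random sample to a spanning tree is familiar from graph sparsification \cite{KMP10}, and grouping terminals along a tree is from \cite{CKS05}. Rooted grid minors appear in \cite{MSW17}, and polynomial bounds for grids controlled by a tangle appear in \cite{KTW20}. We prove directly the rooted version that we need.

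\section{Preliminaries}
\label{sec:prelims}

\subsection{Graph Notations}

A graph is \emph{subcubic} if its maximum degree is at most three. For a vertex set $U$, we write $\partial U$ for the set of edges with exactly one end in $U$. The \emph{edge expansion} of a graph is the minimum of $|\partial U|/|U|$ over non-empty sets $U$ with at most half of the vertices. A \emph{separation} is a pair $(A,B)$ of sets that cover all vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its \emph{order} is $|A\cap B|$. A \emph{model} of a minor assigns disjoint connected \emph{branch sets} to its vertices, with an edge between the sets of adjacent vertices. Treewidth is denoted by $\tw$.

We use four elementary facts.
\begin{enumerate}
\item[(E1)] If a subcubic graph $H$ is a minor of $G$, then $G$ contains a subdivision of $H$ as a subgraph.
\item[(E2)] For any non-negative vertex weights, one can delete at most $\tw(G)+1$ vertices so that every remaining component has at most half of the total weight.
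\item[(E3)] Let a connected graph of maximum degree $d$ have vertex weights in $[0,\gamma]$ and total weight at least $\gamma$. Then it has a partition into connected sets with weights in $[\gamma,(d+2)\gamma]$. To find one, repeatedly cut a minimal subtree of weight at least $\gamma$ from a rooted spanning tree, and add the remainder to an adjacent part.
\item[(E4)] Let an $m$-vertex graph be drawn without crossings in a disc, with some vertices on the boundary. Every grid with at least $m^{O(1)}$ rows and columns contains a model of it. The branch sets of the boundary vertices can be required to contain any given distinct vertices of the first and last columns that have the same cyclic order.
\end{enumerate}

\subsection{Laplacian Systems on a Fixed Graph}

A system $\mA\vx=\vb$ has \emph{size $N$} if $\mA$ has at most $N$ rows, $N$ columns and $N$ non-zeros. Solving it means finding a solution or reporting that none exists. Field operations have unit cost.

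\begin{definition}[Laplacian on $G$]
A \emph{Laplacian on $G$} over $\Z_p$ is a symmetric matrix $\mL$, indexed by $V(G)$, whose rows sum to zero and which has $\mL_{u,v}=0$ for distinct non-adjacent $u,v$. The \emph{weight} of an edge $uv$ is $-\mL_{u,v}$, and it may be zero.
\end{definition}

\subsection{Quoted Results}

\begin{fact}[{\cite[proof of Theorem 4.1]{CGH21}}]
\label{fact:source}
From a system $\mA\vx=\vb$ of size $N$ one can compute, in $O(N)$ operations, a Laplacian system $\mL\vy=\vd$ with at most $4N$ vertices and $4N$ edges, and index lists $I,I'$, such that $\{\vx\mid\mA\vx=\vb\}=\{\vy_I-\vy_{I'}\mid\mL\vy=\vd\}$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{CC15}}]
\label{fact:sparsifier}
Every graph of treewidth $k$ contains a subdivision of a subcubic graph with $O(k^4)$ vertices and treewidth $\Omega(k/\polylog k)$.
\end{fact}

\begin{fact}[\cite{Ree97}]
\label{fact:linked}
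Every graph of treewidth $k$ has a set $T$ of $\Omega(k)$ vertices such that any two subsets of $T$ of the same size $j$ are joined by $j$ vertex-disjoint paths.
\end{fact}

\begin{fact}[\cite{CC16}]
\label{fact:grid}
There is a constant $C_0$ such that, for $h\ge2$, every graph of treewidth at least $h^{C_0}$ has an $h\times h$ grid minor.
\end{fact}

\begin{fact}[Cut-matching game, \cite{KRV09}]
\label{fact:game}
Let $w$ be even. In each round, one player splits a set of $w$ points into halves, and the other returns a perfect matching between the halves. The first player has a randomized strategy that, with high probability, makes the union of the matchings have edge expansion $\Omega(1)$ after $O(\log^2w)$ rounds.
\end{fact}

\begin{fact}[Vertex sampling, \cite{CGG17}]
\label{fact:sampling}
Keep each vertex of a $\kappa$-vertex-connected graph on $m$ vertices independently with probability $q$. If $q^2\kappa/\log m$ exceeds a sufficiently large constant, the kept vertices induce a connected graph with probability at least $1-1/m$.
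\end{fact}

\begin{fact}[\cite{CN19}]
\label{fact:minors}
There is a constant $C$ such that every $w$-vertex graph with maximum degree $d$ and edge expansion at least $\alpha\in(0,1)$ has as a minor every graph with at most $\frac{w}{C\log w}(\alpha/d)^C$ vertices and edges.
\end{fact}

\section{Our Results}
\label{sec:results}

\paragraph{Hardness of Laplacian Systems on a Fixed Graph.}
Our main theorem places a general system on a graph that the reduction does not choose.

\begin{theorem}[Reduction to a fixed graph]
\label{thm:main}
There is a constant $C$ with the following property. Let $G$ have $n$ vertices and treewidth $k\ge2$, and let $N=\lfloor k/(C\log^Ck)\rfloor$. There is a table of $O(n)$ words that depends only on $G$. Given this table, an odd prime $p$, and a system $\mA\vx=\vb$ of size $N$ over $\Z_p$, a deterministic algorithm computes in $O(n)$ operations a Laplacian $\mL$ on $G$, a vector $\vd$, and index lists $I,I'$ such that
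\[
\{\vx\mid\mA\vx=\vb\}=\{\vy_I-\vy_{I'}\mid\mL\vy=\vd\}.
\]
The edges of non-zero weight form a subcubic graph.
\end{theorem}

The theorem applies both to finding a solution and to deciding whether one exists. We prove only that the table exists, and do not bound the time needed to find it. The resulting lower bound is therefore stated for algorithms with advice.

\begin{corollary}[Conditional lower bound]
\label{cor:lower}
Fix an odd prime $p$ and $\eta>0$. Suppose that one of the following holds over $\Z_p$.
\begin{enumerate}
\item For some $\beta>1/2$, Laplacian systems on some infinite family of graphs with $\tw(G)\ge|V(G)|^\beta$ can be solved in time $O((n+\nnz)^{2\beta-\eta})$.
\item Laplacian systems can be solved in time $O((n+\nnz)^{2-\eta})$ on some subgraph-closed class that has balanced separators of size $O(n^\beta)$ for no $\beta<1$.
\end{enumerate}
Then there is $\delta>0$ such that, for infinitely many $N$, all systems of size $N$ over $\Z_p$ can be solved in time $O(N^{2-\delta})$, using $O(N^{2-\delta})$ words of advice that depend only on $N$.
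\end{corollary}

\paragraph{Crossed Copies in Graphs of Large Treewidth.}
The combinatorial part of the reduction does not depend on how a crossing is implemented.

\begin{definition}[Crossed copy]
A \emph{gadget} is a subcubic graph $X$ drawn without crossings in a disc, with four leaves $a_1,a_2,a_3,a_4$ on the boundary in this cyclic order. To \emph{insert} $X$ at two disjoint edges $u_1u_3$ and $u_2u_4$, delete these edges, add a new copy of $X$, and identify each $a_i$ with $u_i$. An \emph{$X$-crossed copy} of $H$ is obtained from a subdivision of $H$ by inserting $X$ at any number of disjoint pairs of its edges.
\end{definition}

\begin{theorem}[Crossed copies of near-linear size]
\label{thm:crossed}
For every gadget $X$ there is a constant $C$ with the following property. If $G$ has treewidth $k\ge2$ and $H$ is subcubic with at most $k/(C\log^Ck)$ vertices, then $G$ contains a subdivision of an $X$-crossed copy of $H$.
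\end{theorem}

For connected $X$, the bound is optimal up to the polylogarithmic factor. Indeed, route every deleted edge through its copy of $X$, and assign each path to one of its ends. This gives connected sets for the vertices of $H$ such that the sets of adjacent vertices touch and each vertex of $G$ lies in at most two sets. Hence $\tw(H)+1\le2(k+1)$, and a cubic expander $H$ can have only $O(k)$ vertices.

\section{Resistor Networks Over $\Z_p$}
\label{sec:networks}

\subsection{Short Circuits and Extensions}

Effective resistances over $\Z_p$ can vanish, so it is convenient to allow edges of resistance zero. A \emph{network} is a graph with resistances $\rho_e\in\Z_p\cup\{\infty\}$, where an edge of resistance $\infty$ is treated as absent. A \emph{solution} for a demand vector $\vd$ consists of potentials $y_v$ and currents $f_{uv}=-f_{vu}$ such that
\[
y_u-y_v=\rho_{uv}f_{uv}\quad\text{on every present edge},\qquad
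\sum_v f_{uv}=d_u\quad\text{at every vertex}.
\]
If no resistance is zero, these potentials are exactly the solutions of $\mL\vy=\vd$, where $\mL$ has weights $1/\rho_e$ and $1/\infty=0$.

A network \emph{extends} a network on a subset $V$ of its vertices if, for every demand supported on $V$, the two have the same set of potential vectors on $V$. This relation is transitive.

\begin{lemma}
\label{lem:extend}
Each of the following operations produces an extension.
\begin{enumerate}
\item Replace an edge by a path with the same total resistance, where a sum with a term $\infty$ is $\infty$.
\item Replace a vertex $v$ by a tree of zero-resistance edges that contains $v$, and distribute the old edges of $v$ over the tree.
\end{enumerate}
\end{lemma}

\begin{proof}
The inner vertices of the path have no demand. So all its edges carry the same current, which is zero if an edge is absent, and the potential drops add up. In the tree all potentials are equal, and the sum of the conservation equations is the old equation at $v$. Conversely, if this sum holds, suitable currents in the tree are found by working inwards from the leaves.
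\end{proof}

\subsection{Planar Crossover Gadget}

The next construction applies the classical star-mesh transform, which \cite{CGH21} also uses, and cancels the unwanted edges with negative weights.

\begin{lemma}
\label{lem:gadget}
There is a gadget $X_0$ such that, for every odd $p$ and any two disjoint edges of a network over $\Z_p$, inserting $X_0$ with suitable resistances produces an extension.
\end{lemma}

\begin{proof}
Take a wheel with centre $o$ and rim $r_1r_2r_3r_4$. Give the spokes resistance $1/4$ and the rim edges resistance $-1$. Write $y_i$ for the potential of $r_i$. Conservation at $o$ says that $4y_o=y_1+y_2+y_3+y_4$. The current from $r_1$ into the wheel is then
\[
4(y_1-y_o)-(y_1-y_2)-(y_1-y_4)=y_1-y_3,
\]
and the other rim vertices are symmetric. So the wheel acts exactly as two unit resistors $r_1r_3$ and $r_2r_4$.

Add four legs $a_ir_i$. If the two replaced edges have resistances $\rho$ and $\rho'$, give the legs the resistances $\rho-1,\ \rho'-1,\ 0,\ 0$. Finally, split each of the five vertices of degree four into two vertices joined by a zero-resistance edge, respecting the drawing. Lemma~\ref{lem:extend} completes the proof.
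\end{proof}

\subsection{A Universal Subcubic Network}

\begin{lemma}
\label{lem:universal}
For every $N\ge2$ there is a subcubic graph $U_N$ with $O(N\log N)$ vertices such that the following holds. Given a network with at most $N$ vertices and $N$ edges, one can compute in $O(N\log N)$ operations resistances that make $U_N$ an extension of it.
\end{lemma}

\begin{proof}
Take a Bene\v{s} network with $2^t$ inputs and outputs, where $9N\le2^t<18N$. It has $O(t2^t)$ nodes, each of in-degree and out-degree at most two. Any partial matching of inputs to outputs can be routed on vertex-disjoint paths in time $O(t2^t)$ \cite{Wak68}. Split every node into two adjacent vertices, one for the incoming edges and one for the outgoing edges. Add $3N$ vertices, each joined to three inputs of its own, and join the outputs in pairs. This is $U_N$.

In the given network, replace each vertex of degree $d\ge1$ by a zero-resistance path on $d$ vertices, with one old edge at each. The result is subcubic and has at most $3N$ vertices, which we identify with added vertices of $U_N$. For each of its edges $uv$, route an input of $u$ and an input of $v$ to a private pair of outputs. Put resistance $\rho_{uv}$ on the edge of that pair and $0$ on the rest of the $u$--$v$ path. Unused edges get $\infty$. This is an extension by Lemma~\ref{lem:extend}.
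\end{proof}

\section{Crossed Copies in Graphs of Large Treewidth}
\label{sec:crossed}

This section proves Theorem~\ref{thm:crossed}. We partition the graph into clusters of polylogarithmic boundary by minimizing a potential. A cluster of large boundary contains a grid, in which a limited number of paths can cross. We model this ability by attaching a clique to the cluster. The main point is that the resulting auxiliary graph has high \emph{vertex} connectivity. In such a graph an expander can be embedded without any congestion.

\subsection{Parameters}

We may assume that $k$ is large. By Fact~\ref{fact:sparsifier}, we may replace $G$ by a connected subcubic graph with $n=O(k^4)$ vertices and treewidth at least $k/\polylog k$. By Fact~\ref{fact:linked}, it has a set $T$ of \emph{terminals}, with $|T|\ge k/\polylog k\ge n^{1/5}$, such that
\begin{equation}
\label{eq:linked}
|\partial U|\ge\min(|T\cap U|,|T\setminus U|)\qquad\text{for all }U\subseteq V(G).
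\end{equation}
Let $\ell=\lceil\log_2n\rceil$. Let $C_1$ be a sufficiently large integer, depending only on $X$. Define, in this order,
\begin{align*}
R&=C_1\ell^3, & q&=1/(2R+1), & \kappa&=C_1\ell/q^2,\\
z&=3(3R+1), & s&=z^{C_1}, & h&=(z^2+z+1)s,\\
K&=500\kappa z\,h^{C_0}, & M&=\kappa K\ell^2, & g&=50Mz,\\
\Delta&=KM, & c&=20\kappa\ell\Delta, & D&=c^3,
\end{align*}
and put $\varepsilon=(\ln c)/M$. All these numbers are at most $\ell^{O(1)}$, so $20\ln^2c<\ell$ for large $n$. It follows that
\begin{equation}
\label{eq:params}
\varepsilon\le1,\qquad \varepsilon c<1/\varepsilon\le\Delta,\qquad 10\kappa g\le\Delta,\qquad c\le|T|/2.
\end{equation}

\subsection{Clusters}

Call a non-empty set $C$ \emph{admissible} if $|\partial C|\le c$ and $|C\cap T|\le|T|/2$. Then $|\partial C|\ge1$, and \eqref{eq:linked} gives $|C\cap T|\le|\partial C|$. Single vertices are admissible. Among all partitions of $V(G)$ into admissible sets, fix one that minimizes
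\[
\sum_C f(|\partial C|),\qquad\text{where } f(b)=b\,(M+\ln b).
\]
Its parts are the \emph{clusters}. A cluster $C$ is a \emph{core} if $|\partial C|>\Delta$, and is \emph{thin} otherwise. The \emph{weight} of a subset of $C$ is the number of edges of $\partial C$ incident to it. For a family $\cU$ of clusters, let $\vol(\cU)=\sum_{C\in\cU}|\partial C|$, and let $e(\cU)$ count the edges between different clusters of $\cU$.

\begin{lemma}
\label{lem:clusters}
The clusters have the following properties.
\begin{enumerate}
\item If a cluster is split into two sets of weights $b_1\le b_2$, at least $b_1/(14M)$ edges join the two sets. Every cluster is connected.
\item If the union $U$ of a family $\cU$ is admissible, then $\vol(\cU)-|\partial U|=2e(\cU)\le\varepsilon|\partial U|$. The union of a non-empty family of volume at most $c$ is admissible.
\item If a thin cluster $C$ is adjacent to another thin cluster, then $|\partial C|\ge1/\varepsilon$.
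\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, let $x$ edges join the two sets and let $b=b_1+b_2$. We may assume that $b_1>0$ and $x\le b_1/2$. The sets then have boundaries $b_1+x\le3b/4$ and $b_2+x\le b$, so both are admissible. Splitting the cluster changes the potential by at most
\[
2x(M+\ln b)-b_1\ln(4/3)\le4Mx-b_1\ln(4/3).
\]
The change is non-negative, so $x\ge b_1/(14M)$. If a cluster were disconnected, it would have a split with $x=0$ and hence $b_1=0$. This contradicts the connectivity of $G$.

For Item 2, merging $\cU$ does not lower the potential. So $M\vol(\cU)\le f(|\partial U|)\le(M+\ln c)|\partial U|$, as claimed. If $\vol(\cU)\le c$, then both $|\partial U|$ and $|U\cap T|$ are at most $c\le|T|/2$.

For Item 3, let the two clusters have boundaries of sizes $b=|\partial C|$ and $b'$. Their union is admissible and has boundary at most $b+b'-2$. Thus $f(b)+f(b')\le(b+b'-2)(M+\ln(b+b'))$, which gives
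\[
2M\le b\ln(b+b')+b'\ln(1+b/b')\le b\ln c+b\le2b\ln c.\qedhere
\]
\end{proof}

Using (E3), partition every core into connected sets with weights in $[g,5g]$. We call these sets its \emph{ports}.

\subsection{Rooted Grids in Cores}

\begin{lemma}
\label{lem:core}
Let $C$ be a core and let $Z\subseteq C$ with $1\le|Z|\le z$. Then $G[C]$ has a separation $(A,B)$ of order at most $z$, with $Z\subseteq A$, such that:
\begin{enumerate}
\item no port is contained in $A\setminus B$;
\item $G[B]$ contains a model of the $h\times s$ grid in which the vertices of $A\cap B$ lie in distinct branch sets of the first and last columns.
\end{enumerate}
\end{lemma}

\begin{proof}
We work inside $G[C]$. For $U\subseteq C$, let $\delta(U)$ count the edges between $U$ and $C\setminus U$. Call $U$ \emph{light} if $\delta(U)\le3z$ and $U$ has at most half of the weight of $C$. By Lemma~\ref{lem:clusters}, a light set has weight at most $42Mz<g$. Single vertices are light, and so are the components of a light set. Fix a partition of $C$ into as few connected light sets as possible, and call them \emph{pieces}.

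\paragraph{A light set contains at most $6z$ pieces.}
Let a light set $U$ contain exactly $t\ge1$ pieces. Choose $U'\subseteq U$ that contains these pieces and has $\delta(U')$ minimum. For any other piece $P$ we have $\delta(U'\setminus P)\ge\delta(U')$. The inequality
\[
\delta(U'\setminus P)+\delta(P\setminus U')\le\delta(U')+\delta(P)
\]
holds for every cut function, and shows that $P\setminus U'$ is light. Replace the pieces $P$ that meet $U'$ by the components of $U'$ and of the sets $P\setminus U'$. Each new part is incident to an edge that leaves $U'$, so there are at most $3z+3z$ of them. The minimality of the partition gives $t\le6z$.

\paragraph{Construction of the separation.}
Contract every piece, and let $\tau$ be the treewidth of the result. By (E2), some $\tau+1$ or fewer pieces leave only components of at most half the weight. These pieces have total weight at most $42Mz(\tau+1)$, and at most $3z(\tau+1)$ edges leave them. By Lemma~\ref{lem:clusters}, the components also have total weight at most $42Mz(\tau+1)$. So $KM<84Mz(\tau+1)$, and $\tau\ge h^{C_0}$.

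By Fact~\ref{fact:grid}, there is a model of the $h\times h$ grid whose branch sets are unions of pieces. Divide it into $z^2+z+1$ strips of $s$ consecutive columns. Call the vertex set of a strip a \emph{block}, and the vertex set of a grid row a \emph{row}. The blocks are disjoint and connected, the same holds for the rows, and every row meets every block.

Choose a separation $(A,B)$ of minimum order such that $Z\subseteq A$ and $B\setminus A$ contains a block. Put $Y=A\cap B$ and $y=|Y|$. The separation $(Z,C)$ is a candidate, so $1\le y\le z$. Both $A\setminus B$ and $B\setminus A$ have $\delta\le3z$. The set $B\setminus A$ contains more than $6z$ pieces, so it is not light and has more than half of the weight. Hence $A\setminus B$ is light and has weight less than $g$. This proves Item 1.

\paragraph{Finding an untouched block.}
Call the blocks that avoid $Y$ \emph{available}. There are at least $z^2+1$ of them. Some row avoids $Y$, so they all lie in $B\setminus A$.

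As long as at least $y$ blocks are available, there are $y$ disjoint paths from $Y$ to distinct available blocks. To see this, fix a vertex in each available block. If the paths did not exist, Menger's theorem would give fewer than $y$ vertices that separate $Y$ from the fixed vertices. They would avoid some available block and separate it from $Y$, and hence from $Z$. This contradicts the choice of $(A,B)$.

Take such a system of paths of minimum total length. It meets no available block other than its $y$ target blocks, since a path could otherwise be shortened. Declare the targets unavailable, and repeat until $y$ systems have been chosen. At the end some block $F$ is still available, and none of the systems meets it.

\paragraph{Linking $Y$ to the block.}
Contract each branch set in the first and last columns of $F$ to a vertex, called a \emph{sink}, and delete the rest of $F$. Let $S$ be any set of fewer than $y$ vertices in this graph. The $y$ systems have disjoint families of targets, so $S$ avoids all targets of one system. It also avoids one of the $y$ paths of that system, and one row together with its two sinks. This path, its target block and this row connect $Y$ to a sink while avoiding $S$.

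By Menger's theorem, there are $y$ disjoint paths from $Y$ to the sinks, each meeting the sinks only at its end. Each path contains exactly one vertex of $Y$, so it stays in $B$. Adding each path to the branch set at its end proves Item 2.
\end{proof}

\subsection{A Highly Connected Auxiliary Graph}

Call a thin cluster \emph{fringe} if at least half of its boundary edges lead to cores, and \emph{plain} otherwise. Every fringe cluster chooses one of its edges to cores, and is \emph{attached} to the port at the other end. We make these choices so that the clusters attached to any one port have volume at most $6\ell\Delta$. Independent uniform choices achieve this. Indeed, the volume at a port is then a sum of independent terms in $[0,\Delta]$ with mean at most $2\cdot5g\le\Delta$. By the Chernoff bound it exceeds $6\ell\Delta$ with probability at most $2^{-6\ell}$, and there are at most $n$ ports.

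\paragraph{Construction of $J$.}
The simple graph $J$ has three kinds of nodes:
\begin{itemize}
\item one node for each plain cluster;
\item one node for each port, representing the port together with its attached clusters;
\item $\kappa$ new nodes for each core, called its \emph{hubs}.
\end{itemize}
The nodes of the first two kinds partition $V(G)$. Two of them are adjacent if they are joined by an edge of $G$ whose ends lie in different clusters. The hubs of a core are adjacent to each other and to all port nodes of that core.

A \emph{district} is either a single plain node or the set of all hubs and port nodes of a core. We also view it as a subset of $V(G)$. The clusters in a district have volume at most $c+(c/g)\cdot6\ell\Delta\le c^2$. So $D$ bounds the number of its nodes, its terminals, its incident edges in $J$, and its boundary edges in $G$. In particular, $n^{1/6}\le|T|/D\le|V(J)|\le n^2$.

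\begin{lemma}
\label{lem:connected}
The graph $J$ is $\kappa$-vertex-connected.
\end{lemma}

\begin{proof}
Suppose that $J-S$ is disconnected, where $|S|<\kappa$. Every core keeps a hub, so the remaining nodes of its district lie in one component. To each component assign the cores whose remaining hubs it contains, and the thin clusters contained in its nodes. These families are non-empty and disjoint. Choose a component $Q$ whose family $\cU$ has a union $U$ with $|U\cap T|\le|T|/2$.

Let $\mathcal S$ be the family of thin clusters contained in nodes of $S$. Call an edge between different clusters \emph{blocked} if it has an end in a port whose node lies in $S$. Then $\vol(\mathcal S)\le6\kappa\ell\Delta$, and at most $5\kappa g\le\Delta/2$ edges are blocked.

Consider an unblocked edge that leaves a cluster of $\cU$. Its end in that cluster lies in a node of $Q$. So its other end lies in a node of $Q$ or of $S$, and hence in a cluster of $\cU\cup\mathcal S$. It follows that $|\partial U|\le7\kappa\ell\Delta$, so $U$ is admissible. Lemma~\ref{lem:clusters} gives $\vol(\cU)\le14\kappa\ell\Delta$, and therefore $\vol(\cU\cup\mathcal S)\le c$. Applying the lemma again, together with \eqref{eq:params}, we get
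\begin{equation}
\label{eq:few}
e(\cU\cup\mathcal S)\le\frac{\varepsilon c}{2}<\frac{1}{2\varepsilon}\le\frac{\Delta}{2}.
\end{equation}

Every unblocked edge that leaves a cluster of $\cU$ is counted on the left. A core has more than $\Delta/2$ unblocked boundary edges, so $\cU$ contains no core. Then $Q$ contains no hub and no port node, so $\cU$ contains a plain cluster $C$. More than half of the edges of $\partial C$ lead to thin clusters, and these edges are unblocked. Lemma~\ref{lem:clusters} gives $|\partial C|\ge1/\varepsilon$, which contradicts \eqref{eq:few}.
\end{proof}

Fix one \emph{anchor} node in each district. For a terminal $t$, let $\varphi(t)$ be the anchor of its district.

\begin{lemma}
\label{lem:Jlinked}
Every $U\subseteq V(J)$ satisfies
$\min(|\varphi^{-1}(U)|,|T\setminus\varphi^{-1}(U)|)\le2D\,|\partial_JU|$.
\end{lemma}

\begin{proof}
Let $\widetilde U\subseteq V(G)$ be the union of the districts whose anchors lie in $U$. An edge of $\partial_G\widetilde U$ joins two districts whose union is connected in $J$ and has one anchor on each side. This union therefore contains an edge of $\partial_JU$. At most $2|\partial_JU|$ districts contain an end of such an edge, so $|\partial_G\widetilde U|\le2D|\partial_JU|$. Now apply \eqref{eq:linked}.
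\end{proof}

\subsection{Embedding Without Congestion}
\label{sec:colours}

\begin{lemma}
\label{lem:embed}
There is $N_0\ge|T|/\ell^{O(1)}$ such that every subcubic graph with at most $N_0$ vertices has a subdivision in $J$ that uses at most $3R+1$ nodes of each district.
\end{lemma}

\begin{proof}
Give each node, independently and uniformly, one of the $2R+1$ labels $0$ and $(i,1),(i,2)$ for $1\le i\le R$. Let $W_i$ be the set of nodes labelled $(i,1)$. Let $V_i$ be the set of nodes labelled $(i,1)$ or $(i,2)$; we say that these nodes have \emph{colour} $i$. Let $T_0$ be the set of terminals whose anchors have label $0$.

With probability $1-n^{-\Omega(1)}$, every $W_i$ is connected, contains a neighbour of every node, and contains a hub of every core. The first property follows from Lemma~\ref{lem:connected} and Fact~\ref{fact:sampling}. Each instance of the other two fails with probability at most $(1-q)^\kappa$. Depending only on $W_i$, choose a spanning tree of $J[W_i]$, and a map $\pi_i$ that sends every node of $J$ to a neighbour in $W_i$.

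\paragraph{Every colour preserves cuts.}
For $Z\subseteq W_i$, let $t(Z)$ count the tree edges that leave $Z$. Let $x(Z)=|\partial_J\pi_i^{-1}(Z)|$, and let $a(Z)$ count the edges of this cut that have both ends in $V_i$. Put $\Lambda=100D\ell/q^2$. We claim that, with probability $1-n^{-\Omega(1)}$,
\begin{equation}
\label{eq:cuts}
x(Z)\le\Lambda\,(t(Z)+a(Z))\qquad\text{for all $i$ and all }Z\subseteq W_i.
\end{equation}

Condition on $W_i$. Every other node lies in $V_i$ independently, with probability at least $q$. If $t(Z)=0$, then $x(Z)=0$. So consider a set $Z$ with $t=t(Z)\ge1$ and $x=x(Z)>\Lambda t$. Its cut contains a matching with at least $x/(2D)$ edges, and these lie inside $V_i$ independently, each with probability at least $q^2$. By the Chernoff bound,
\[
\Pr\left[a(Z)<\frac{q^2x}{4D}\right]\le\exp\left(-\frac{q^2x}{16D}\right)\le n^{-6t}.
\]
A set is determined, up to complement, by the tree edges that leave it. So at most $2n^{2t}$ sets have $t(Z)=t$, and a union bound proves the claim.

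We have $|T_0|\le|T|$ and $\mathbb{E}|T_0|=q|T|$, so $|T_0|\ge q|T|/2$ with probability at least $q/2$. This exceeds the failure probabilities above. Fix a labelling with all these properties.

\paragraph{Every colour links the terminals.}
Obtain $J_i$ from $J[V_i]$ by contracting the nodes of each district to one vertex. These nodes are connected through a hub. The graph $J_i$ is connected and has maximum degree at most $D$. \emph{Place} each terminal $t$ at the vertex of $J_i$ that contains $\pi_i(\varphi(t))$. At most $2D^2$ terminals are placed at any vertex. Put $\gamma=6D^3\Lambda$. We claim the following.
\begin{quote}
$(*)$ If deleting $\sigma$ vertices splits $J_i$ into two sides with no edge between them, then some side has at most $\gamma\sigma$ terminals.
\end{quote}

Let $Z$ consist of the nodes of $W_i$ on the first side. A tree edge that leaves $Z$ ends in a deleted district, so $t(Z)\le D\sigma$. An edge $uv$ counted by $a(Z)$ gives a walk $\pi_i(u),u,v,\pi_i(v)$ in $J[V_i]$ with exactly one end on the first side. This walk visits a deleted district. So $u$ or $v$ is one of the at most $2D\sigma$ nodes in or next to the deleted districts, and $a(Z)\le2D^2\sigma$. By \eqref{eq:cuts}, $x(Z)\le3D^2\Lambda\sigma$. Lemma~\ref{lem:Jlinked}, applied to $\pi_i^{-1}(Z)$, now gives $(*)$.

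Using (E3), partition each $J_i$ into connected \emph{groups} that contain between $\gamma$ and $(D+2)\gamma$ terminals. Greedily choose a set $T'\subseteq T_0$ of even size that has at most one terminal in each group of each colour. Then
\[
|T'|\ge\frac{|T_0|}{R(D+2)\gamma}-1\ge\frac{|T|}{\ell^{O(1)}}.
\]
The terminals of $T'$ have distinct anchors, because terminals with the same anchor lie in the same group.

Let $T_1,T_2\subseteq T'$ be disjoint sets of size $j$, and suppose that $\sigma$ vertices separate them in $J_i$. At least $j-\sigma$ groups of $T_1$ avoid the separator, and the same holds for $T_2$. So $(*)$ gives $\gamma(j-\sigma)\le\gamma\sigma$. By Menger's theorem, $J_i$ has at least $j/2$ disjoint paths from $T_1$ to $T_2$.

A path that joins $t$ to $t'$ lifts to a path of $J[V_i]$ from $\pi_i(\varphi(t))$ to $\pi_i(\varphi(t'))$, using a hub of colour $i$ where needed. Extend it by two edges so that it joins $\varphi(t)$ to $\varphi(t')$. The inner nodes of all these paths have colour $i$, and at most three of them lie in any district.

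\paragraph{Construction of the subdivision.}
Play the game of Fact~\ref{fact:game} on $T'$. In each round, use a fresh colour to match at least half of the unmatched terminals, and repeat. After $\ell$ colours the matching is perfect, so $R$ colours suffice for the whole game. Different colours use different nodes, and the anchors of $T'$ have label $0$. Hence the paths form a subdivision of the union of the matchings, with at most $3R+1$ nodes in each district.

After parallel edges are merged, this union has maximum degree at most $R$ and edge expansion $\Omega(1/R)$. By Fact~\ref{fact:minors} and (E1), it contains a subdivision of every subcubic graph with at most $|T'|/\ell^{O(1)}$ vertices.
\end{proof}

\subsection{Replacing Hubs by Gadgets}

\begin{proof}[Proof of Theorem~\ref{thm:crossed}]
Let $H_1\subseteq J$ be the subdivision of $H$ given by Lemma~\ref{lem:embed}. Call an edge of $H_1$ \emph{real} if neither end is a hub. For each real edge, fix an edge of $G$ between different clusters that represents it. Contract every plain cluster. It remains to realize the part of $H_1$ that lies in each core district.

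Fix a core $C$. Each end of a real edge at a port node of $C$ determines a vertex of that port. This is the end itself or, if the end lies in an attached cluster, the vertex at which that cluster is attached. Let $Z$ be the set of these vertices, or any single vertex of $C$ if there are none. Since $H_1$ is subcubic, $|Z|\le3(3R+1)=z$. Let $(A,B)$ be the separation given by Lemma~\ref{lem:core}, and put $Y=A\cap B$.

Every port $P$ is connected and is not contained in $A\setminus B$. So every component of $G[P\cap A]$ meets $Y$. Partition $P\cap A$ into connected sets, each with exactly one vertex of $Y$. Add each attached cluster that contains an end of a real edge to the set at which it is attached. Contract each resulting set to its vertex of $Y$. This uses no vertex of $B\setminus A$, and every real edge at the node of $P$ now ends in $Y\cap P$.

Make the same change in $H_1$: move the real edges of each port node to these vertices of $Y$, and join these vertices to the port node by new edges. Do this for all cores. Contracting the new edges gives back $H_1$. By (E1), the changed graph contains a subdivision $H_2$ of $H$.

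For a core $C$, consider the hubs, port nodes and vertices of $Y$ that lie in $H_2$, together with the non-real edges among them. They form a subcubic graph with at most $2z$ vertices. Draw it in a disc with straight edges in general position, placing the vertices of $Y$ on the boundary in the order in which they appear around the grid of Lemma~\ref{lem:core}. There are $O(z^2)$ crossings. Subdivide the two edges just before and after each crossing, and insert $X$ there. The result has $O(z^2)$ vertices and no crossings. By (E4) and the choice of $s$, it has a model in $G[B]$ in which each vertex of $Y$ that it uses lies in its own branch set.

These models, the contracted sets and the real edges show that an $X$-crossed copy of $H$ is a minor of $G$. The copy is subcubic, so (E1) completes the proof.
\end{proof}

\section{Hardness of Solving Laplacian Systems on a Fixed Graph}
\label{sec:hardness}

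\subsection{Reduction From General Linear Systems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N\ge1$. Let $X$ be the gadget $X_0$ of Lemma~\ref{lem:gadget} with every edge subdivided once. Let $H$ be the graph $U_{4N}$ of Lemma~\ref{lem:universal} with every edge subdivided once. If $C$ is large enough, Theorem~\ref{thm:crossed} gives a subgraph $G'\subseteq G$ that is a subdivision of an $X$-crossed copy of $H$.

Call a vertex of $G'$ \emph{principal} if it is a vertex of $U_{4N}$ or has degree three. The edges of $G'$ split into \emph{threads}, which are paths between principal vertices whose inner vertices are not principal. Since $U_{4N}$ and $X_0$ were subdivided in advance, every thread has at least two edges. The table records $G'$, its threads and gadgets, and the way it arises from $U_{4N}$. It has $O(n)$ words.

\paragraph{Construction of $(\mL,\vd)$.}
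Apply Fact~\ref{fact:source}, and view the resulting Laplacian system as a network. Lemma~\ref{lem:universal} extends it to a network on $U_{4N}$. Lemmas~\ref{lem:extend} and~\ref{lem:gadget} extend that to a network on $G'$.

We now remove the zero resistances. If a thread has total resistance $\infty$, delete its edges. Otherwise, let it have $m\ge2$ edges and total resistance $\rho$. Put $\rho'=\rho-(m-2)$ and choose $a\in\{1,2\}$ with $a\ne\rho'$. Give the edges of the thread the resistances
\[
1,\ \ldots,\ 1,\ a,\ \rho'-a.
\]
They sum to $\rho$, and they are non-zero because $p$ is odd. By Lemma~\ref{lem:extend}, the possible potentials of the principal vertices do not change.

Give each remaining edge the inverse of its resistance as its weight, and give all other edges of $G$ weight zero. Let $\mL$ be the Laplacian of these weights, and obtain $\vd$ by padding the demand vector with zeros. Every step preserved the set of potential vectors on the original vertices. So the identity of Fact~\ref{fact:source} holds for $(\mL,\vd)$.

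\paragraph{Running Time.}
Routing in $U_{4N}$ takes $O(N\log(2N))=O(n)$ operations. The other steps take a constant number of operations per vertex of $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
In the first case, take an $n$-vertex member of the family and use its table as advice. Theorem~\ref{thm:main} applies with $N\ge n^\beta/\polylog n$, and produces a Laplacian with $O(n)$ non-zeros. The advice has $O(n)$ words, and the total time is
\[
O(n+n^{2\beta-\eta})\le N^{\max(1/\beta,\;2-\eta/\beta)+o(1)}.
\]
The maximum in the exponent is less than $2$.

In the second case, choose $\beta\in(1/2,1)$ with $2\beta>2-\eta$. The class has infinitely many members of treewidth at least $n^\beta$, since otherwise (E2) would give it balanced separators of size $O(n^\beta)$. So the first case applies.
\end{proof}

\subsection{The Role of the Weights}

The graphs built in \cite{CGH21} are hard even with unit weights. A fixed graph of large treewidth need not be. Take a cubic expander and replace every edge by a path with $p$ edges. For fixed $p$, the result has treewidth $\Omega(n)$. Suppose that all weights are $0$ or $1$.

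A path that contains an edge of weight zero falls into pendant and isolated paths, which can be eliminated directly. On an intact path, all currents are determined by the first current $f$ and the demands. The potential drop along the path is $pf$ plus a known constant, so it does not depend on $f$. The system therefore splits into prescribed potential differences and a separate flow conservation problem. Both can be solved in linear time on a spanning forest.

So large treewidth does not make unit weights hard. Over $\Z_2$ the only weights are $0$ and $1$, which is why our hardness results assume that $p$ is odd.

\end{document}
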